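\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\newcommand{\bs}[1]{\mathbf{#1}}
\newcommand{\x}{\bs x}
\newcommand{\z}{\bs z}
\newcommand{\s}{\bs s}
\newcommand{\A}{\bs A}
\newcommand{\B}{\bs B}
\newcommand{\W}{\bs W}
\newcommand{\U}{\bs U}
\newcommand{\V}{\bs V}
\newcommand{\M}{\bs M}
\newcommand{\I}{\bs I_p}
\newcommand{\lam}{\boldsymbol{\lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\Lam}{\boldsymbol{\Lambda}}
\newcommand{\Del}{\boldsymbol{\Delta}}
\newcommand{\dom}{\mathcal{S}}
\newcommand{\sub}{\mathcal{T}}
\newcommand{\loc}{\mathcal{C}}
\newcommand{\sol}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of identifiability and affine equivariance\\
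in non-stationary spatial blind source separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatial blind source separation represents a multivariate random field as a
linear mixture of uncorrelated fields, which can then be modeled one at a time.
For non-stationary fields, Muehlmann, Bachoc and Nordhausen proposed three
unmixing matrix functionals, determined exactly when they are identifiable and
showed that they are affine equivariant. The proof of their most general result
rests on a transformation theorem for whitening matrices and on the uniqueness
theorem for joint diagonalizers. We prove the full result without either. The
criterion is a constant minus a sum of variances, and this single identity
displays all of its maximizers. No eigenvectors, off-diagonal entries or
auxiliary lemmas are needed.
\end{abstract}

\section{Introduction}\label{sec:intro}

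Multivariate spatial data consist of vectors $\x(\s_1),\dots,\x(\s_n)\in\R^p$
recorded at locations in a domain $\dom\subseteq\R^d$. Their second order
description involves $p$ covariance functions and $p(p-1)/2$ cross-covariance
functions. Spatial blind source separation \cite{NOFR2015,BGNRV2020} looks for a
linear transformation of the data after which all cross-covariances vanish.
Muehlmann, Bachoc and Nordhausen \cite{MBN2021} carried this approach over to
non-stationary fields, under the name spatial non-stationary source separation
(SNSS). Their main result, \cite[Proposition~3]{MBN2021}, concerns a functional
that maximizes the sum of the squared diagonal entries of several local
covariance matrices. It says that this functional is affine equivariant, and
that it recovers the latent field if and only if every two latent components are
told apart by at least one of the matrices.

Results of this kind are usually proved in two stages. One first shows, by the
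orthogonal invariance of the Frobenius norm, that a maximizer diagonalizes every
matrix exactly. One then applies the uniqueness theorem for exact joint
diagonalizers, which is found in \cite{BACM1997}. The proof in \cite{MBN2021}
has this form and refers for the second stage to \cite{BGNRV2020}, where
Proposition~5 is the stationary version of the result. For time series,
\cite{VN2018} describe the maximizers also when some components cannot be told
apart, and \cite{OM2026} recently discussed the remaining ambiguity in terms of
stabilizer groups.

Another classical idea is due to Schur \cite{Schur1923}: the squared entries of
an orthogonal matrix sum to one along each row and each column, so they can
serve as weights in convexity inequalities. In independent component analysis
this is a familiar way to bound a contrast function, see \cite{Comon1994} and
the Cauchy--Schwarz argument in \cite[Theorem~4.2.1 and Lemma~A2]{VNO2015}. A
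recent instance, which includes the case of equality, is
\cite[Corollary~2]{JBB2026}.

The purpose of this note is to show that Schur's weights prove the result of
\cite{MBN2021} in a single stage. We collect everything the local covariance
matrices record about one latent component into one vector, its profile. The
profile of an output component is then a weighted mean of the latent profiles,
and the criterion is the sum of the squared lengths of these means. A squared
mean is a second moment minus a variance. Hence the criterion is maximal exactly
when no output mixes two different profiles. The propositions below are those of
\cite{MBN2021} and the weights are Schur's. Our contribution is the shorter
derivation.

Section~\ref{sec:model} recalls the model and the two properties in question.
Section~\ref{sec:methods} states the three functionals and the corresponding
propositions, numbered as in \cite{MBN2021}. Section~\ref{sec:comparison}
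compares the argument with earlier ones and Section~\ref{sec:conclusion}
concludes. All proofs are in the appendix, and they use no cited result.

\section{The non-stationary source separation model}\label{sec:model}

We work in the setting of \cite{MBN2021} and write $\x$ for the whole field
$(\x(\s))_{\s\in\dom}$.

\begin{defn}[SNSS model]\label{def:model}
The SNSS model for a $p$-variate random field $\x$ on $\dom\subseteq\R^d$ is
\[
 \x(\s)=\A\z(\s)+\bs b .
\]
Here the invertible $p\times p$ matrix $\A$ and the vector $\bs b$ are
deterministic, the latent field $\z$ has mean zero, and
$\Cov(\z(\s),\z(\s'))$ is diagonal for all $\s,\s'\in\dom$ and positive definite
for $\s=\s'$.
\end{defn}

Each functional below is specified by equations or by a maximization problem
with more than one solution. We denote the set of solutions by $\sol(\x)$. The
letters $\bs P$, $\bs S$ and $\bs D$ stand for a permutation matrix, a diagonal
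matrix of signs and a diagonal matrix with positive diagonal.

\begin{defn}[Identifiability and affine equivariance]\label{def:properties}
We consider the following two properties of a functional.
\begin{description}
\item[(Identifiability)] For every $\W\in\sol(\x)$, the matrix $\W\A$ has the
form $\bs P\bs S\bs D$.
\item[(Affine equivariance)] $\sol(\B\x+\bs a)=\sol(\x)\B^{-1}$ for every
invertible $p\times p$ matrix $\B$ and every $\bs a\in\R^p$.
\end{description}
\end{defn}

In \cite{MBN2021} equivariance is written for representatives, as
\begin{equation}\label{eq:representatives}
 \W(\B\x+\bs a)=\bs P\bs S\,\W(\x)\B^{-1},
\end{equation}
and it is proved by matching the solutions of the two problems, as in
Definition~\ref{def:properties}. For matched representatives,
Definition~\ref{def:properties} gives \eqref{eq:representatives} with
$\bs P=\bs S=\I$, whether or not identifiability holds. In the identifiable case
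our proofs also show that any two solutions differ by a left factor
$\bs P\bs S$, so \eqref{eq:representatives} holds for arbitrary representatives.
Otherwise they exhibit two solutions that do not differ in this way, so
arbitrary representatives cannot be allowed even for $\B=\I$ and $\bs a=\bs 0$.

\section{Three functionals and their properties}\label{sec:methods}

Fix a finite set $\loc\subset\dom$ of sample locations. For a subdomain
$\sub\subseteq\dom$, always assumed to meet $\loc$, and a kernel
$f:\R^d\to\R$, the local covariance matrix of $\x$ is
\[
 \M_{\sub,f}(\x)=\frac{1}{|\sub\cap\loc|}\sum_{\s,\s'\in\sub\cap\loc}
 f(\s-\s')\Cov(\x(\s),\x(\s')).
\]
The kernels are arbitrary, and $f_0$ denotes the indicator of the origin. By
Definition~\ref{def:model}, each $\M_{\sub,f}(\z)$ is diagonal and each
$\M_{\sub,f_0}(\z)$ is positive definite. By bilinearity of the covariance,
\begin{equation}\label{eq:rule}
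 \M_{\sub,f}(\B\x+\bs a)=\B\,\M_{\sub,f}(\x)\,\B^\top
\end{equation}
for every square integrable field $\x$, matrix $\B$ and vector $\bs a$.

\subsection{Two average covariance matrices}

The first functional compares the variances in two parts of the domain.

\begin{defn}[SNSS.sd functional]\label{def:sd}
Given a partition of $\dom$ into $\dom_1$ and $\dom_2$, the solutions are the
$p\times p$ matrices $\W$ such that $\W\M_{\dom_1,f_0}(\x)\W^\top=\I$ and
$\W\M_{\dom_2,f_0}(\x)\W^\top$ is diagonal with non-increasing diagonal entries.
\end{defn}

\begin{prop}\label{prop:sd}
In the SNSS model, the SNSS.sd functional is
\begin{description}
\item[(1)] identifiable if and only if no two diagonal entries of
$\M_{\dom_1,f_0}^{-1}(\z)\M_{\dom_2,f_0}(\z)$ are equal,
\item[(2)] affine equivariant.
\end{description}
\end{prop}

\subsection{Several average covariance matrices}

The second functional allows any number of parts. It starts from the
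standardized field $\x^{st}=\M_{\dom,f_0}^{-1/2}(\x)(\x-\bs b)$. Below,
$\diag(\cdot)$ is the diagonal part of a matrix and $\|\cdot\|_F$ is the
Frobenius norm.

\begin{defn}[SNSS.jd functional]\label{def:jd}
Given a partition of $\dom$ into $\dom_1,\dots,\dom_K$, the solutions are the
matrices $\W=\U\M_{\dom,f_0}^{-1/2}(\x)$, where $\U$ maximizes
$\sum_{k=1}^K\|\diag(\U\M_{\dom_k,f_0}(\x^{st})\U^\top)\|_F^2$ over the
orthogonal $p\times p$ matrices.
\end{defn}

\begin{prop}\label{prop:jd}
In the SNSS model, the SNSS.jd functional is
\begin{description}
\item[(1)] identifiable if and only if for all $i\neq j$ the $i$th and $j$th
diagonal entries of $\M_{\dom,f_0}^{-1}(\z)\M_{\dom_k,f_0}(\z)$ differ for some
$k$,
\item[(2)] affine equivariant.
\end{description}
\end{prop}

\subsection{Several local covariance matrices}

The third functional also takes the dependence between different locations into
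account.

\begin{defn}[SNSS.sjd functional]\label{def:sjd}
Given a partition of $\dom$ into $\dom_1,\dots,\dom_K$ and kernels
$f_1,\dots,f_L$, the solutions are the matrices
$\W=\U\M_{\dom,f_0}^{-1/2}(\x)$, where $\U$ maximizes
\[
 \sum_{k=1}^K\sum_{l=1}^L\|\diag(\U\M_{\dom_k,f_l}(\x^{st})\U^\top)\|_F^2
\]
over the orthogonal $p\times p$ matrices.
\end{defn}

Put $\Lam_{kl}=\M_{\dom,f_0}^{-1}(\z)\M_{\dom_k,f_l}(\z)$. The \emph{profile} of
the $j$th latent component is the vector
\[
 \lam_j=\bigl((\Lam_{kl})_{jj}\bigr)_{k\le K,\;l\le L}\in\R^{KL}.
\]
The main result of \cite{MBN2021} now reads as follows.

\begin{prop}\label{prop:sjd}
In the SNSS model, the SNSS.sjd functional is
\begin{description}
\item[(1)] identifiable if and only if $\lam_1,\dots,\lam_p$ are distinct, that
is, if and only if for all $i\neq j$ there are $k,l$ with
$(\Lam_{kl})_{ii}\neq(\Lam_{kl})_{jj}$,
\item[(2)] affine equivariant.
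\end{description}
\end{prop}

The proof finds all solutions, also when profiles coincide. They are the
matrices $\W$ with $\M_{\dom,f_0}(\W\x)=\I$ for which each component of $\W\x$
combines only latent components with a common profile.

\section{Comparison with earlier proofs}\label{sec:comparison}

The proof of Proposition~\ref{prop:sjd} in \cite{MBN2021} relies on three
ingredients that are absent from ours.
\begin{itemize}
\item \textbf{The transformation law for whitening matrices}
\cite[Theorem~2.1]{IOS2012}. It is used to produce an exact joint diagonalizer,
and again in the computation that gives equivariance.
\item \textbf{The passage to exact diagonalization.} Each matrix is split into
its diagonal and off-diagonal parts, and invariance of the Frobenius norm shows
that the latter vanish at a maximizer.
\item \textbf{The uniqueness of joint diagonalizers.} This is quoted from
\cite{BGNRV2020}. The standard proof regards the rows of a diagonalizer as
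common eigenvectors and selects, for each pair of coordinates, a matrix whose
eigenspaces separate them.
\end{itemize}
The first ingredient disappears once whitening is written as a constraint. That
formulation is standard, see \cite[Section~3.1]{MINOTT2016} and
\cite[Equation~(6)]{BGNRV2020}, and we take it from there. The saving over a
proof that already uses it lies in the other two ingredients. Both are replaced
by the expansion of one square, Equation~\eqref{eq:key}, which gives the maximal
value and the full set of maximizers together. Sufficiency and necessity are
then read off from this set. The sum subtracted in \eqref{eq:key} has the same
value as the usual off-diagonal criterion, but its zeros are visible term by
term, so no uniqueness problem is left to solve.

The argument is also not tied to squares, as the Frobenius norm is. In the
notation of the appendix, replace the criterion $\sum_i\|\bmu_i\|^2$ by
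$\sum_i\varphi(\bmu_i)$, where $\varphi$ is strictly convex on a convex set
containing the profiles. Jensen's inequality gives
\[
 \sum_i\varphi(\bmu_i)\le\sum_{i,j}v_{ij}^2\,\varphi(\lam_j)
 =\sum_j\varphi(\lam_j),
\]
with equality exactly under condition \eqref{eq:rows}. In the SNSS model every
such criterion therefore has the same solutions, and
Proposition~\ref{prop:sjd} holds for it unchanged.

\section{Conclusion}\label{sec:conclusion}

Mixing latent components averages their profiles, and the SNSS.sjd criterion
falls short of its maximum by exactly the variance lost in this averaging. This
explains the identifiability condition of \cite{MBN2021}. Affine equivariance
holds because the defining problem involves $\W$ and $\x$ only through the local
covariance matrices of $\W\x$. That part of the proof uses only \eqref{eq:rule},
so it also applies outside the model and to the sample versions, provided the
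matrix used for whitening is positive definite. Identifiability, as in
\cite{MBN2021}, is a statement about global maximizers at the population level.
Sampling error and the convergence of numerical algorithms are not treated here.

\section*{Appendix}

We call a square matrix \emph{monomial} if it has exactly one non-zero entry in
each row and column, that is, if it has the form $\bs P\bs S\bs D$. For an
invertible matrix it suffices to check the rows, and an orthogonal monomial
matrix has the form $\bs P\bs S$. For $j\neq m$, let $\bs R_{jm}$ be the
rotation by $\pi/4$ in the coordinates $j$ and $m$. It is not monomial. The
proof of Proposition~\ref{prop:sjd} does not depend on the other two proofs.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:sd}}]
\emph{Identifiability.} Let
$\Lam=\M_{\dom_1,f_0}^{-1}(\z)\M_{\dom_2,f_0}(\z)$ have diagonal entries
$\lambda_j$. Substitute $\V=(v_{ij})=\W\A\M_{\dom_1,f_0}^{1/2}(\z)$, which is
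monomial exactly when $\W\A$ is. By \eqref{eq:rule}, Definition~\ref{def:sd}
asks that $\V$ be orthogonal and that $\V\Lam=\Del\V$ for a diagonal matrix
$\Del$ with entries $\delta_1\ge\dots\ge\delta_p$. Entrywise, this equation is
$v_{ij}(\lambda_j-\delta_i)=0$. A permutation matrix $\bs P$ that sorts the
$\lambda_j$ is a solution. If the $\lambda_j$ are distinct, every solution has
only one non-zero entry per row and so is monomial. If $\lambda_j=\lambda_m$
with $j\neq m$, then $\bs R_{jm}$ commutes with $\Lam$, and $\bs P\bs R_{jm}$ is
a solution that is not monomial.

\emph{Affine equivariance.} By \eqref{eq:rule}, the conditions on $\W$ for the
field $\B\x+\bs a$ are the conditions on $\W\B$ for the field $\x$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:jd}}]
Take $L=1$ and $f_1=f_0$ in Proposition~\ref{prop:sjd}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:sjd}}]
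Write $\M_0=\M_{\dom,f_0}$ and $\M_{kl}=\M_{\dom_k,f_l}$. For
$\W=\U\M_0^{-1/2}(\x)$ we have $\U\x^{st}=\W(\x-\bs b)$ and
$\U\U^\top=\W\M_0(\x)\W^\top$. So by \eqref{eq:rule}, Definition~\ref{def:sjd}
says that $\W$ maximizes
\begin{equation}\label{eq:problem}
 g(\W\x)=\sum_{k,l}\|\diag\M_{kl}(\W\x)\|_F^2
 \qquad\text{subject to}\qquad \M_0(\W\x)=\I .
\end{equation}

\emph{Identifiability.} Substitute $\V=(v_{ij})=\W\A\M_0^{1/2}(\z)$, which is
monomial exactly when $\W\A$ is. By \eqref{eq:rule}, $\M_0(\W\x)=\V\V^\top$ and
$\M_{kl}(\W\x)=\V\Lam_{kl}\V^\top$. Thus $\V$ ranges over the orthogonal
matrices, and the $i$th diagonal entries of the matrices $\M_{kl}(\W\x)$ form
the vector $\bmu_i=\sum_jv_{ij}^2\lam_j$. The rows of $\V$ have unit length, so
$\bmu_i$ is a weighted mean of the profiles and
\[
 \sum_jv_{ij}^2\|\lam_j-\bmu_i\|^2=\sum_jv_{ij}^2\|\lam_j\|^2-\|\bmu_i\|^2 .
\]
The columns also have unit length, so summing over $i$ gives
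\begin{equation}\label{eq:key}
 g(\W\x)=\sum_i\|\bmu_i\|^2
 =\sum_j\|\lam_j\|^2-\sum_{i,j}v_{ij}^2\|\lam_j-\bmu_i\|^2 .
\end{equation}
The last sum is non-negative, and it vanishes if and only if
\begin{equation}\label{eq:rows}
 \text{in each row $i$, the profiles $\lam_j$ with $v_{ij}\neq0$ are all equal.}
\end{equation}
Since $\V=\I$ satisfies \eqref{eq:rows}, the maximizers are exactly the
orthogonal matrices that satisfy \eqref{eq:rows}. If the profiles are distinct,
\eqref{eq:rows} allows only one non-zero entry per row, so every maximizer is
monomial. If $\lam_j=\lam_m$ with $j\neq m$, then $\bs R_{jm}$ satisfies
\eqref{eq:rows} and is not monomial.

\emph{Affine equivariance.} The fields $\W(\B\x+\bs a)$ and $(\W\B)\x$ differ by
a constant and hence have the same local covariance matrices. Since
$\W\mapsto\W\B$ is a bijection, $\W$ solves \eqref{eq:problem} for $\B\x+\bs a$
if and only if $\W\B$ solves it for $\x$.
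\end{proof}

\begin{thebibliography}{12}

\bibitem{NOFR2015}
K.~Nordhausen, H.~Oja, P.~Filzmoser, C.~Reimann, Blind source separation for
spatial compositional data, Mathematical Geosciences 47~(7) (2015) 753--770.

\bibitem{BGNRV2020}
F.~Bachoc, M.~G. Genton, K.~Nordhausen, A.~Ruiz-Gazen, J.~Virta, Spatial blind
source separation, Biometrika 107~(3) (2020) 627--646. With supplementary
material, arXiv:1812.09187.

\bibitem{MBN2021}
C.~Muehlmann, F.~Bachoc, K.~Nordhausen, Blind source separation for
non-stationary random fields (2021). arXiv:2107.01916.

\bibitem{BACM1997}
A.~Belouchrani, K.~Abed-Meraim, J.-F. Cardoso, E.~Moulines, A blind source
separation technique using second-order statistics, IEEE Transactions on Signal
Processing 45~(2) (1997) 434--444.

\bibitem{VN2018}
J.~Virta, K.~Nordhausen, Determining the signal dimension in second order source
separation (2018). arXiv:1808.10669.

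\bibitem{OM2026}
T.~Ogawa, H.~Matsumoto, Identifiability in blind source separation through
stabilizer shrinkage: Unifying non-Gaussianity and observation diversity (2026).
arXiv:2603.16352.

\bibitem{Schur1923}
I.~Schur, \"Uber eine Klasse von Mittelbildungen mit Anwendungen auf die
Determinantentheorie, Sitzungsberichte der Berliner Mathematischen Gesellschaft
22 (1923) 9--20.

\bibitem{Comon1994}
P.~Comon, Independent component analysis, a new concept?, Signal Processing
36~(3) (1994) 287--314.

\bibitem{VNO2015}
J.~Virta, K.~Nordhausen, H.~Oja, Joint use of third and fourth cumulants in
independent component analysis (2015). arXiv:1505.02613.

\bibitem{JBB2026}
A.~Jha, M.~Besserve, S.~Buchholz, Linear independent component analysis via
optimal transport (2026). arXiv:2607.14081.

\bibitem{IOS2012}
P.~Ilmonen, H.~Oja, R.~Serfling, On invariant coordinate system (ICS)
functionals, International Statistical Review 80~(1) (2012) 93--110.

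\bibitem{MINOTT2016}
J.~Miettinen, K.~Illner, K.~Nordhausen, H.~Oja, S.~Taskinen, F.~J. Theis,
Separation of uncorrelated stationary time series using autocovariance matrices,
Journal of Time Series Analysis 37~(3) (2016) 337--354. arXiv:1405.3388.

\end{thebibliography}

\end{document}
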